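\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{charter}

\newcommand{\ncgmf}{\textsc{nc-gmf}}
\newcommand{\ftp}{\textsc{ftp}}
\newcommand{\RBF}{\textsc{rbf}}
\newcommand{\MRBF}{\textsc{mrbf}}
\newcommand{\IBF}{\textsc{ibf}}
\newcommand{\MIBF}{\textsc{mibf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}

\title{A Speedup Barrier of $3/2$ for Request-Bound FTP Tests in the Non-Cyclic Generalized Multiframe Task Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

We study how accurate a test based on request bound functions can be for Non-Cyclic Generalized Multiframe (\ncgmf) tasks~\cite{Moyo}, scheduled preemptively on one processor with Fixed Task Priorities (\ftp). Berten and Goossens~\cite{BG} summarize each task by one curve, its maximum request bound function (\MRBF), and ask how much processor speed is lost in doing so. For the more general digraph model~\cite{DRT}, Guan et al.~\cite{Guan} proved that the loss is a factor of exactly $2$. They also proposed a smaller curve, the interference bound function, whose guarantee is $1$ for one interfering task and tends to $2$ as tasks are added. Stigge and Yi proved that exact analysis of digraph tasks is strongly coNP-hard~\cite{SY12}. They obtained an exact method, combinatorial abstraction refinement~\cite{SY13}, by splitting the behaviours of the tasks into cases until the curves of every case pass the test.

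Formally, an \ncgmf{} task $\tau_j$ is a finite set of configurations $(C_j^k,D_j^k,T_j^k)$ with positive entries. A job in configuration $k$ needs $C_j^k$ units of work within $D_j^k$ time units, and the next job of the task comes at least $T_j^k$ time units later, in any configuration. A \emph{scenario} $\sigma$ is a finite or infinite sequence of jobs that obeys this rule and has non-negative release times. We write $\RBF_\sigma(t)$ for the work that $\sigma$ releases in $[0,t)$, and $\MRBF_j(t)$ for its maximum over the scenarios of $\tau_j$.

An \emph{instance} consists of one configuration under analysis, with requirement $C>0$ and deadline $D$, and of the tasks $\tau_1,\dots,\tau_n$ of higher priority. On a processor of speed $s$, the test of~\cite{BG} accepts the instance when
\begin{equation}\label{eq:test}
C+\sum_{j=1}^n g_j(t)\le st\quad\text{for some } t\in(0,D],
\end{equation}
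with $g_j=\MRBF_j$. The \emph{pessimism} of a test is the supremum of the speeds at which it rejects some instance that is schedulable at unit speed. As in~\cite{Guan}, it is measured per instance.

\noindent\textbf{This research.} We ask how much can be gained by choosing better curves in~\eqref{eq:test}, or by splitting into cases. There are three results.

(i) Every safe choice of curves that depend only on the task and the speed has pessimism at least $3/2$. More strongly, there are instances with $n$ interfering tasks that are schedulable at unit speed, but need at least $\frac1{200}\left(\frac3{2s}\right)^n$ cases at every speed $s\in[1,3/2]$ (Theorem~\ref{thm:lower}). The bound is unconditional and holds for every refinement order.

(ii) The constant $3/2$ is exact for short jobs. If the interfering tasks with several configurations have requirements at most $\delta D$, the \MRBF{} test has pessimism at most $3/2+16\sqrt\delta$ (Theorem~\ref{thm:upper}). So, as $\delta\to0$, one case suffices at any speed above $3/2$, while exponentially many can be needed at any speed below it. In this limit no curve has a smaller pessimism than the \MRBF.

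(iii) With jobs of any length, the best curve has pessimism at most $1.95$ for every number of tasks (Theorem~\ref{thm:long}). The limit $2$ in the guarantee of~\cite{Guan} is therefore not tight. We do not determine the exact value in this setting.

\section{Critical Scenarios}

By the critical instant theorem of~\cite{BG}, it is enough to examine a job released at time $0$.

\begin{definition}
An instance is \emph{schedulable at speed $s$} if, for all scenarios $\sigma_1,\dots,\sigma_n$ of $\tau_1,\dots,\tau_n$, there is an $x\in(0,D]$ with $C+\sum_j\RBF_{\sigma_j}(x)\le sx$. If no speed is named, $s=1$.
\end{definition}

A task set gives one instance for each configuration of each task. A task can meet all its deadlines only if all its instances are schedulable. The converse holds when its deadlines do not exceed its separations. Upper bounds on the pessimism thus carry over to whole task sets. Lower bounds for whole task sets are given in Property~\ref{prop:sets}.

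We will use three elementary facts.
\begin{itemize}
\item A scenario is \emph{dense} if it starts at $0$ and keeps releasing jobs as early as allowed. Every \RBF{} lies below that of a dense scenario, and a task has finitely many dense scenarios on a bounded interval. Hence all maxima over scenarios below are attained.
\item The \emph{suffix} of $\sigma$ at $y$ is obtained by deleting the jobs released before $y$ and releasing the others $y$ time units earlier. It is a scenario, with request bound function $x\mapsto\RBF_\sigma(y+x)-\RBF_\sigma(y)$.
\item Let $U_j\equals\max_k C_j^k/T_j^k$ and $C_j^{\max}\equals\max_kC_j^k$. Repeating a configuration of slope $U_j$ gives a scenario with $\RBF(t)\ge U_jt$ for all $t$, and (see~\cite{BG})
\begin{equation}\label{eq:UB}
\MRBF_j(t)\le U_jt+C_j^{\max}.
\end{equation}
\end{itemize}
The first two facts also hold for digraph tasks, whose scenarios follow the paths of a finite graph from any starting vertex, with a positive separation on each edge.

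Both the lower bound and the matching upper bound come from observing the scenarios at a random instant. For a positive random variable $X$ with finitely many values, let
$$V_j(X)\equals\max_\sigma\ \E\,\RBF_\sigma(X),$$
where $\sigma$ ranges over the scenarios of $\tau_j$.

\begin{property}\label{prop:avg}
If $X\le D$ and $C+\sum_jV_j(X)\le\E X$, the instance is schedulable.
\end{property}

\begin{proof}
For any scenarios, $C+\sum_j\RBF_{\sigma_j}(X)-X$ has a non-positive mean. It is therefore non-positive at some value of $X$.
\end{proof}

\section{Limits of the Schedulability Test}

\subsection{Least Safe Curve}

\begin{definition}
A \emph{curve test} assigns a function $g$ to each task and each speed, and applies~\eqref{eq:test}. It is \emph{safe} if every instance that it accepts at speed $s$ is schedulable at speed $s$.
\end{definition}

The curves need not be monotone or efficiently computable. They do not depend on $C$ or $D$, so that the solutions of~\eqref{eq:test} are response time bounds.

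\begin{definition}[After~\cite{Guan}]
The \emph{Interference Bound Function} of a scenario $\sigma$ at speed $s$ is
$$\IBF_\sigma(t)\equals\min_{0\le y\le t}\{\RBF_\sigma(y)+s(t-y)\}.$$
Its maximum over the scenarios of $\tau_j$ is denoted by $\MIBF_j(t)$.
\end{definition}

This is the work that $\sigma$ executes in $[0,t]$ when it runs alone. In particular, $\MIBF_j$ is continuous and non-decreasing, and $\MIBF_j(t)\le\min\{st,\MRBF_j(t)\}$. The next property rephrases the observation of~\cite{Guan} that this function is exact for one interfering task.

\begin{property}\label{prop:least}
The \MIBF{} test is safe, and every safe curve test has $g_j(t)\ge\MIBF_j(t)$ for all $t>0$.
\end{property}

\begin{proof}
Task $\tau_j$ executes at most $\MIBF_j(t)$ units in $[0,t]$. So~\eqref{eq:test} leaves at least $C$ units to the job under analysis, which proves safety.

Now suppose that $g_j(t)<\IBF_\sigma(t)$ for a scenario $\sigma$ of $\tau_j$. Take $\tau_j$ as the only interfering task, with $D=t$ and $C=st-g_j(t)>0$. The test accepts. However, for every $y\le t$ we have $\RBF_\sigma(y)+s(t-y)>st-C$, that is, $C+\RBF_\sigma(y)>sy$. The test is thus unsafe.
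\end{proof}

We next allow~\eqref{eq:test} to be applied many times.

\begin{definition}
Fix an instance and a speed $s$. A \emph{case} is a tuple of functions $(g_1,\dots,g_n)$ that satisfies~\eqref{eq:test}. It \emph{covers} the scenarios $(\sigma_1,\dots,\sigma_n)$ if $g_j\ge\IBF_{\sigma_j}$ on $(0,D]$ for all $j$. A \emph{certificate} is a set of cases that together cover every tuple of scenarios.
\end{definition}

By Property~\ref{prop:least}, an instance accepted by a safe curve test has a certificate with one case. A successful run of abstraction refinement~\cite{SY13} also produces a certificate. Its cases are the tuples of pointwise maxima of request functions that pass the test.

\subsection{Pessimism}

For an integer $N\ge1$, the instance $\mathcal I_N$ has $C=N$, $D=4N^2$, and $n=3N$ identical interfering tasks with configurations
$$C^h=h,\qquad T^h=2N(N+h),\qquad h=1,\dots,N.$$
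Such a task can release its second job early only by making its first job small. A curve lets it settle this trade-off anew for each $t$, whereas a scenario has to settle it once.

\begin{theorem}\label{thm:lower}
The instance $\mathcal I_N$ is schedulable at unit speed. For $1\le s\le3/2$, each of its certificates at speed $s$ has at least
$$\frac1{200}\left(\frac3{2s}\right)^{n}$$
cases. Consequently, every safe curve test has pessimism at least $3/2$.
\end{theorem}

\begin{proof}
Let $X$ be uniform on $\{T^1,\dots,T^N\}$, so that $X\le D$ and $\E X=3N^2+N$. Since $2T^1>D$, a scenario releases at most two jobs before $D$. If the first has configuration $h$, the second is released before $X$ with probability at most $(N-h)/N$, and it needs at most $N$ units. Hence
\begin{equation}\label{eq:V}
V_j(X)\le N.
\end{equation}
As $C+nN=\E X$, Property~\ref{prop:avg} shows that $\mathcal I_N$ is schedulable.

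To count cases we use the rectangle-size argument of communication complexity~\cite{KN}. Let $\sigma^h$ release a job of configuration $h$ at time $0$ and a job of configuration $N$ at time $T^h$. For $t\in[N,D]$, let $k=k(t)$ be the number of indices $h$ with $T^h+N\le t$. Then $k<N$ and
\begin{equation}\label{eq:t}
t<T^{k+1}+N=2N(N+k)+3N.
\end{equation}
Since $s\ge1$, a job running alone finishes within $N$ time units. Therefore
\begin{equation}\label{eq:values}
\IBF_{\sigma^h}(t)\ge
\begin{cases}N+h&\text{if } h\le k,\\ h&\text{if } h>k.\end{cases}
\end{equation}
The $N$ values on the right are the distinct integers $k+1,\dots,k+N$.

Consider the $N^n$ tuples formed from $\sigma^1,\dots,\sigma^N$, and a case that covers at least one of them. Let $a_j\ge1$ be the number of indices $h$ with $g_j\ge\IBF_{\sigma^h}$ on $(0,D]$. The case covers exactly $a_1\cdots a_n$ of these tuples.

Let $t$ satisfy~\eqref{eq:test} for this case. If $t<N$, the left side of~\eqref{eq:test} is at least $N+3N\min\{1,st\}>st$. So $t\ge N$, and~\eqref{eq:values} gives $g_j(t)\ge k+a_j$. With~\eqref{eq:t} we get
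$$N+\sum_j(k+a_j)\le 2sN(N+k)+\tfrac92N .$$
Dividing by $n=3N$ and using $2s/3\le1$ gives
$$\frac1n\sum_ja_j\le\frac{2s}3N+\frac76.$$
By the inequality of arithmetic and geometric means, the fraction of the tuples covered by this case is at most
$$\left(\frac{2s}3\right)^n\left(1+\frac7{4sN}\right)^{3N}\le e^{21/4}\left(\frac{2s}3\right)^n<200\left(\frac{2s}3\right)^n.$$
This proves the bound. For fixed $s<3/2$ and large $N$ it exceeds $1$, so every safe curve test rejects $\mathcal I_N$ at speed $s$.
\end{proof}

The question in~\cite{BG} concerns whole task sets, in which the interfering tasks must meet deadlines too. The example extends to this setting, at a small cost if deadlines are implicit ($D_j^k=T_j^k$).

\begin{property}\label{prop:sets}
For each $s\in[1,3/2)$ there is a task set, with arbitrary deadlines, that is schedulable at unit speed and whose lowest priority task is rejected at speed $s$ by every safe curve test. For $s=1.44$ there is such a task set with implicit deadlines.
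\end{property}

\begin{proof}
In both task sets, the last task has the single configuration $(N,4N^2,4N^2)$.

For the first claim, give the interfering jobs of $\mathcal I_N$ the deadline $12N^2$. By~\eqref{eq:UB}, these tasks together release at most $3N^2+3t/4$ units in an interval of length $t$. Their busy periods thus last at most $12N^2$, and they meet their deadlines. Theorem~\ref{thm:lower} gives the rest.

For the second claim, let $X$ be as above and put
$$\mu_h\equals\E\min\{X,T^h\}=2N(N+h)-h(h-1).$$
Let $\tau_j$ keep configuration $h$, with deadline $T^h$, exactly when $jN\le\mu_h$. Every task keeps configuration $N$. For a kept configuration we have $h+(j-1)N\le\mu_h$. Its instance is therefore schedulable, by~\eqref{eq:V} and Property~\ref{prop:avg} applied to $\min\{X,T^h\}$. The last task remains schedulable.

Now apply a safe curve test to the last task. As before, no $t<N$ satisfies~\eqref{eq:test}. For $t\in[N,D]$, let $k=k(t)$ and $z=k/N$. Every task has $g_j(t)\ge N$. If $k\ge1$, then $\lfloor\mu_k/N\rfloor\ge2N(1+z-z^2/2)-1$ tasks keep configuration $k$, and these have $g_j(t)\ge N+k$. Together with~\eqref{eq:t}, this gives
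$$C+\sum_jg_j(t)-1.44\,t\ \ge\ 2N^2\left(0.06-0.44z+z^2-\tfrac12z^3\right)-5N.$$
On $[0,1]$ the polynomial is smallest at $z=(2-\sqrt{1.36})/3$, where it exceeds $0.004$. So the test rejects for large $N$.
\end{proof}

\subsection{Bounding the Pessimism for Short Jobs}

We now show that no instance with short jobs is appreciably worse than $\mathcal I_N$. The proof has three steps: an inequality for renewal functions, a duality argument that yields random scenarios, and a rounding.

Let $X$ take finitely many values in $(0,1]$. Let $S_i$ be the sum of the first $i$ terms of a sequence of independent copies of $X$, with $S_0=0$. The renewal function of $X$ is
$$H(t)\equals\sum_{i\ge0}\Pr[S_i<t].$$
By Wald's identity, $H(t)\,\E X-t$ is the mean overshoot of the sums $S_i$ over the level $t$. Lorden's inequality~\cite{Lorden} bounds this overshoot at all levels. We need a bound that is sharp at the best level in $[1/2,1]$.

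\begin{property}\label{prop:renewal}
$\displaystyle\inf_{1/2\le t\le1}\frac{H(t)}t\le\frac3{2\,\E X}$.
\end{property}

\begin{proof}
Call the infimum $\lambda$. Let $F(x)=\lambda\Pr[X>x]$. Let $\omega$ be $1/\lambda$ times the sum of the laws of the $S_i$, and let $G(t)=\omega([0,t))=H(t)/\lambda$. Then $F$ is non-increasing, and $G(t)\ge t$ on $[1/2,1]$.

For $z\ge0$, exactly one index $i$ satisfies $S_i\le z<S_{i+1}$. Hence
\begin{equation}\label{eq:ren}
\int_{[0,z]}F(z-y)\,\omega(dy)=1 .
\end{equation}
Integrating over $z\in[0,1]$ gives
\begin{equation}\label{eq:ren2}
\int_0^1F(x)G(1-x)\,dx=1 .
\end{equation}
Define $p$, $q$, $w$ and $\xi$ by
$$p=\int_0^{1/2}\!F,\qquad q=\int_{1/2}^1\!F,\qquad w=\omega([0,\tfrac12]),\qquad\int_0^{1/2}\!xF(x)\,dx=p\left(\tfrac14-\xi\right).$$
Since $p+q=\lambda\,\E X$, our goal is $p+q\le3/2$. Monotonicity of $F$ gives $\xi\ge0$, and $F\ge2q$ on $[0,1/2]$. The latter implies $p\ge q$ and $p(\frac14-\xi)\ge q/4$. Thus
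\begin{equation}\label{eq:xi}
0\le\xi\le\tfrac14\qquad\text{and}\qquad q\xi\le p\xi\le p-q .
\end{equation}

We bound the two halves of~\eqref{eq:ren2} separately. For $x<1/2$ we have
$$G(1-x)\ge\max\{1-x,w\}=(1-x)+\max\{0,w-1+x\}.$$
Therefore
\begin{equation}\label{eq:first}
\begin{aligned}
\int_0^{1/2}F(x)G(1-x)\,dx&\ge p\left(\tfrac34+\xi\right)+2q\int_{1/2-\xi}^{1/2}(w-1+x)\,dx\\
&=p\left(\tfrac34+\xi\right)+q\xi(2w-1-\xi).
\end{aligned}
\end{equation}

For the other half, restrict both $F$ and $\omega$ to $[0,1/2]$, and let $\varphi$ be their convolution. It vanishes outside $[0,1]$ and has integral $pw$. It equals $1$ on $[0,1/2]$ by~\eqref{eq:ren}. It is non-increasing on $[1/2,1]$, because the restricted $F$ is non-increasing on $[0,\infty)$. With $Y=\int_{[0,1/2]}y\,\omega(dy)$, its first moment satisfies
$$wp\left(\tfrac14-\xi\right)+pY=\int_0^1z\varphi(z)\,dz\le\tfrac18+\tfrac34\left(pw-\tfrac12\right).$$
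It follows that
$$\int_0^{1/2}G=\frac w2-Y\ge\frac1{4p}-w\xi .$$
Both $F(x)$ and $G(1-x)$ are non-increasing in $x$, so Chebyshev's integral inequality gives
\begin{equation}\label{eq:second}
\int_{1/2}^1F(x)G(1-x)\,dx\ge2q\int_0^{1/2}G\ge\frac q{2p}-2qw\xi .
\end{equation}

When~\eqref{eq:first} and~\eqref{eq:second} are added, the terms in $w$ cancel. By~\eqref{eq:ren2} and~\eqref{eq:xi},
$$1\ge\frac{3p}4+\frac q{2p}+\xi(p-q-q\xi)\ge\frac{3p}4+\frac q{2p}.$$
Hence $p+q\le3p-\frac32p^2\le\frac32$.
\end{proof}

The next property says that two thirds of the rate shown by the curves can be delivered, on average, at all instants of a grid simultaneously.

\begin{property}\label{prop:mixed}
Let $J$ be a set of \ncgmf{} or digraph tasks, let $r>0$, and suppose that
$$C+\sum_{j\in J}\MRBF_j(t)\ge\tfrac32rt\qquad\text{for all }t\in[\tfrac12,1].$$
For every finite $\Gamma\subset(0,1]$, there are random dense scenarios $\sigma_j$ such that
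$$C+\sum_{j\in J}\E\,\RBF_{\sigma_j}(x)\ge rx\qquad\text{for all }x\in\Gamma.$$
\end{property}

\begin{proof}
Let $X$ be any random variable on $\Gamma$, and let $\sigma$ be a scenario of $\tau_j$. By telescoping,
$$\RBF_\sigma(t)\le\sum_{i:\,S_i<t}\bigl(\RBF_\sigma(S_{i+1})-\RBF_\sigma(S_i)\bigr).$$
Given $S_i$, the $i^\text{th}$ difference is the \RBF{} of a suffix of $\sigma$, evaluated at an independent copy of $X$. Its conditional mean is at most $V_j(X)$. Thus $\MRBF_j(t)\le V_j(X)H(t)$.

Since $H(t)\ge1$, we obtain $\bigl(C+\sum_jV_j(X)\bigr)H(t)\ge\frac32rt$ on $[1/2,1]$. Property~\ref{prop:renewal} now gives
$$C+\sum_{j\in J}V_j(X)\ge r\,\E X .$$
Consider the finite zero-sum game in which one player picks dense scenarios on $[0,1]$, the other picks $x\in\Gamma$, and the first receives $C+\sum_j\RBF_{\sigma_j}(x)-rx$. We have shown that every mixed strategy of the second player has a reply with non-negative payoff. The minimax theorem gives the claim.
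\end{proof}

\begin{definition}
An instance is \emph{$\delta$-short}, for $\delta>0$, if every interfering task with more than one configuration has $C_j^{\max}\le\delta D$.
\end{definition}

This places no restriction on $C$, on the utilizations, or on the ordinary sporadic tasks of the instance.

\begin{theorem}\label{thm:upper}
On $\delta$-short \ncgmf{} instances, the \MRBF{} test has pessimism at most $3/2+16\sqrt\delta$, and every safe curve test has pessimism at least $3/2$.
\end{theorem}

\begin{proof}
The lower bound holds because $\mathcal I_N$ is $\frac1{4N}$-short. For the upper bound, scale time and work so that $D=1$, and let $s=3/2+16\sqrt\delta$. Suppose that $C+\sum_j\MRBF_j(t)>st$ on $(0,1]$. We must find scenarios with $C+\sum_j\RBF_{\sigma_j}(x)>x$ on $(0,1]$.

If $\sum_jU_j\ge1$, the scenarios of maximal slope suffice. Assume then that $\sum_jU_j<1$. If $s\ge2$, then~\eqref{eq:UB} at $t=1$ gives $C+\sum_jC_j^{\max}>1$, and it suffices to release the largest jobs at time $0$. We may therefore also assume that $s<2$, that is, $\sqrt\delta<1/32$.

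First, we set aside the tasks with $U_j\ge4C_j^{\max}$, and let them follow their scenarios of maximal slope. Let $u<1$ be the sum of their slopes. Let $J$ be the set of remaining tasks, and put $r=2s/3-u$, so that $1-u<r<4/3$. By~\eqref{eq:UB}, a task set aside has $\MRBF_j(t)\le\frac32U_jt$ for $t\ge1/2$. Hence $J$ satisfies the hypothesis of Property~\ref{prop:mixed}. At $t=1$, that hypothesis and~\eqref{eq:UB} give
\begin{equation}\label{eq:burst}
C+\sum_{j\in J}C_j^{\max}\ge\tfrac32r-(1-u)\ge\tfrac12r .
\end{equation}

Next, let $m=\lceil1/(2\sqrt\delta)\rceil$ and $\varepsilon=r/m+5\delta m$. We have $\varepsilon\le(\frac83+\frac52+\frac5{32})\sqrt\delta<\frac{16}3\sqrt\delta$, and so
\begin{equation}\label{eq:eps}
2\varepsilon<2s/3-1<r .
\end{equation}
Take the random scenarios of Property~\ref{prop:mixed} for $\Gamma=\{1/m,2/m,\dots,1\}$. With probability $2\varepsilon/r$, replace them by dense scenarios that begin with the largest jobs. Let $W_\sigma(k)$ be the work that $\sigma$ releases in the closed interval $[0,k/m]$. By~\eqref{eq:burst}, the resulting random scenarios satisfy
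\begin{equation}\label{eq:LP}
C+\sum_{j\in J}\E\,W_{\sigma_j}(k)\ge\varepsilon+(r-2\varepsilon)\frac km\qquad(k=0,\dots,m-1).
\end{equation}

It remains to remove the randomness, for which we use the vertex argument of~\cite{LST}. Take as non-negative variables the probabilities of the dense scenarios of each task on $[0,1]$. They obey one equation per task and the $m$ inequalities~\eqref{eq:LP}. A vertex of this non-empty polytope has at most $|J|+m$ positive variables, and each task has at least one. So at most $m$ tasks use more than one scenario.

Each of these tasks has several configurations and belongs to $J$, so it has $\MRBF_j(1)\le5C_j^{\max}\le5\delta$. Let them release nothing, and give every other task of $J$ its unique scenario. For $k/m<x\le(k+1)/m$, the total over all tasks is
\begin{align*}
C+\sum_j\RBF_{\sigma_j}(x)&\ge ux+\varepsilon+(r-2\varepsilon)\left(x-\tfrac1m\right)-5\delta m\\
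&\ge\left(\tfrac{2s}3-2\varepsilon\right)x ,
\end{align*}
which exceeds $x$ by~\eqref{eq:eps}.
\end{proof}

The same limit holds for digraph tasks, provided that each task has a small total request. The instances $\mathcal I_N$ are of this kind, so the constant $3/2$ is again exact.

\begin{property}
Let $0<\delta\le1/81$. On digraph instances with $\MRBF_j(D)\le\delta D$ for all $j$, the \MRBF{} test has pessimism at most $\frac32(1+3\delta^{1/4})$.
\end{property}

\begin{proof}
Let $D=1$, $r=1+3\delta^{1/4}\le2$ and $m=\lceil\delta^{-1/2}\rceil$, and suppose that the test rejects at speed $3r/2$. Apply Property~\ref{prop:mixed} to all tasks on the grid of step $1/m$, and round as above. We obtain scenarios whose total request bound function $W$ satisfies $C+W(x)\ge rx-\varepsilon$ on $(0,1]$, where $\varepsilon=r/m+\delta m\le4\sqrt\delta$.

If $C+W(x)>x$ on $(0,1]$, we are done. Otherwise let $y$ minimize $W(y)-y$ on $[0,1]$. The minimum exists because $W$ is non-decreasing and left-continuous. Then $C+W(y)\le y$, so $y\le\varepsilon/(r-1)$. Take the suffixes at $y$. For $x\le1-y$ they release at least $x$ units before $x$. For larger $x$, their request plus $C$ is at least
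$$C+W(1)-W(y)\ge r-\varepsilon-y\ge r-\tfrac83\delta^{1/4}>1 .$$
The instance is thus not schedulable.
\end{proof}

\subsection{Bounding the Pessimism for Long Jobs}

Theorem~\ref{thm:upper} needs its hypothesis, because the factor $2$ of~\cite{Guan} already occurs with one \ncgmf{} task. For an integer $K\ge2$, give this task the pairs $(C^k,T^k)=(K-1,K)$ and $(K^2-1,K^2)$, and let $C=1$ and $D=K^2$. In a dense scenario, the job under analysis finishes by the end of the first separation. Yet $\MRBF(t)\ge(1-1/K)(K^2+t)\ge(2-2/K)t$ on $(0,D]$.

The best curve, however, stays away from $2$. To prove it, we first show that the \MIBF{} can be realized when it is read backwards. We write $M_j$ for $\MIBF_j$, extended by $0$ to negative arguments.

\begin{property}\label{prop:reverse}
For each $t\ge0$, task $\tau_j$ has a scenario $\sigma$ with $\RBF_\sigma(x)\ge M_j(t)-M_j(t-x)$ for all $x\ge0$.
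\end{property}

\begin{proof}
Take $\sigma$ with $\IBF_\sigma(t)=M_j(t)$. For $x\le t$, let $\sigma'$ be its suffix at $x$. Restricting the minimum in the definition of $\IBF_\sigma(t)$ to $y\ge x$ gives
$$M_j(t)\le\RBF_\sigma(x)+\IBF_{\sigma'}(t-x)\le\RBF_\sigma(x)+M_j(t-x).$$
The claim for $x>t$ follows from the claim for $x=t$.
\end{proof}

\begin{theorem}\label{thm:long}
On \ncgmf{} or digraph instances, with any number of tasks and jobs of any length, the \MIBF{} test has pessimism at most $1.95$.
\end{theorem}

\begin{proof}
The ratio $\IBF_\sigma(t)/s$ does not increase with $s$, so rejection at a higher speed implies rejection at $s=1.95$. Let $D=1$, and suppose that $C+\sum_jM_j(t)>1.95\,t$ on $(0,1]$.

A set of tasks used as a subscript denotes a sum over that set. Say that a set $R$ \emph{reaches} $L$ if it has scenarios with $C+\sum_{j\in R}\RBF_{\sigma_j}(x)>x$ for all $0<x<L$. We want the set of all tasks to reach a value above $1$. Property~\ref{prop:reverse} has two consequences.
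\begin{itemize}
\item[(a)] If $y$ maximizes $M_R(y)-y$ on $[0,t]$, then $R$ reaches $C+M_R(y)$, which is at least $C+M_R(t)-t$. Indeed, $M_R(y)-M_R(y-x)$ is at least $x$ for $x\le y$, and equals $M_R(y)$ afterwards.
\item[(b)] If $R$ reaches $L>t$ and $S$ is disjoint from $R$, then $R\cup S$ reaches $L+M_S(t)$. Indeed, $S$ can release $M_S(t)$ units before time $t$.
\end{itemize}

Let $t_0$ maximize $\sum_jM_j(t)-t$ on $[0,1]$. Put $b_j=M_j(t_0)$ and $B=C+\sum_jb_j$. Comparison with $t=1$ shows that $B-t_0>0.95$. If $B>1$, we are done by (a). Otherwise $t_0<0.05$, and $b_j\le st_0<0.1$ for every $j$. The gains $k_j=M_j(0.7)-b_j$ are non-negative, and their sum exceeds $0.7s-B\ge0.365$.

Order the tasks by increasing $k_j/b_j$, placing those with $b_j=0$ last. Let $R$ be the shortest prefix with $C+b_R-t_0>0.7$, and let $S$ contain the other tasks. We claim that $k_S>0.05$. This is clear if $R$ is empty. Otherwise $C+b_R-t_0\le0.8$, and hence $b_S>0.15$. By the ordering, $S$ holds at least as large a share of $\sum_jk_j$ as of $\sum_jb_j$. Since $\sum_jb_j\le1$, we get $k_S>0.15\cdot0.365>0.05$.

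By (a) with $t=t_0$ and (b) with $t=0.7$, the set of all tasks reaches
$$(C+b_R-t_0)+(b_S+k_S)=B-t_0+k_S>1 ,$$
as required.
\end{proof}

\section{Open Questions and Conclusion}

No safe change of curves brings the pessimism of the test of~\cite{BG} below $3/2$, and neither does splitting into subexponentially many cases. In the limit of short jobs, the original test already attains this value. Three questions remain.

\begin{itemize}
\item With jobs of any length, the pessimism of the best curve lies between $3/2$ and $1.95$. We conjecture that it is $3/2$. The obstacle in our proof is the rounding step, which discards whole tasks.
\item For whole task sets with implicit deadlines, all of whose instances are $\delta$-short, our bounds place the limit as $\delta\to0$ between $1.44$ and $3/2$. The upper bound makes no use of the deadlines of the interfering tasks.
\item Property~\ref{prop:avg} proves $\mathcal I_N$ schedulable with a single inequality, by averaging over instants before maximizing over scenarios. It would be useful to know how small a pessimism can be obtained from a few fixed laws for $X/D$.
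\end{itemize}

\begin{thebibliography}{9}

\bibitem{BG}
V.~Berten and J.~Goossens.
Sufficient FTP schedulability test for the non-cyclic generalized multiframe task model.
arXiv:1110.5793, 2011.

\bibitem{Guan}
N.~Guan, C.~Gu, M.~Stigge, Q.~Deng and W.~Yi.
Approximate response time analysis of real-time task graphs.
In \emph{Proc.\ RTSS}, pages 304--313, 2014.

\bibitem{KN}
E.~Kushilevitz and N.~Nisan.
\emph{Communication Complexity}.
Cambridge University Press, 1997.

\bibitem{LST}
J.~K. Lenstra, D.~B. Shmoys and \'E.~Tardos.
Approximation algorithms for scheduling unrelated parallel machines.
\emph{Mathematical Programming} 46:259--271, 1990.

\bibitem{Lorden}
G.~Lorden.
On excess over the boundary.
\emph{Annals of Mathematical Statistics} 41:520--527, 1970.

\bibitem{Moyo}
N.~T. Moyo, E.~Nicollet, F.~Lafaye and C.~Moy.
On schedulability analysis of non-cyclic generalized multiframe tasks.
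In \emph{Proc.\ ECRTS}, 2010.

\bibitem{DRT}
M.~Stigge, P.~Ekberg, N.~Guan and W.~Yi.
The digraph real-time task model.
In \emph{Proc.\ RTAS}, 2011.

\bibitem{SY12}
M.~Stigge and W.~Yi.
Hardness results for static priority real-time scheduling.
In \emph{Proc.\ ECRTS}, 2012.

\bibitem{SY13}
M.~Stigge and W.~Yi.
Combinatorial abstraction refinement for feasibility analysis.
In \emph{Proc.\ RTSS}, 2013.

\end{thebibliography}

\end{document}
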